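# Limits of Strategic Learning in Gross-Substitutes Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wellman and Hu showed that an agent who knows the aggregate demand it faces can do at least as well as a price taker, while an agent who must learn that demand can do worse. We ask how much a better learning method could guarantee. Our learner has logarithmic utility and faces competitive agents whose demand for $m$ goods satisfies gross substitutability. For every $\varepsilon>0$ and all large $m$, we construct markets in which a perfect conjecture is worth a factor $m^{1-\varepsilon}$ in consumption, out of a possible $m$. Yet every learner needs $2^{\Omega(m)}$ rounds to gain more than a factor $1+\varepsilon$. Rounds may be demand queries or bids, with adverse selection if a bid has several clearing prices. Random restarts match this bound up to the constant in the exponent. Even when the market is fully known, separating the same two factors is NP-hard if the other agents have CES utilities with any fixed exponent $0<\rho\le1$.

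**Keywords:** multiagent learning, conjectural equilibrium, gross substitutes, lower bounds

## 1. Introduction

An agent whose trades move prices has a reason to learn how they move. The evidence available to it, however, concerns only the trades it has tried. Wellman and Hu (1998) examined this difficulty in an exchange economy. Their strategic agent fits a linear model of its influence on prices and settles where the model's predictions come true. The result can be worse than ignoring that influence altogether. They call the phenomenon *self-fulfilling bias*.

### 1.1. Knowledge and Market Power

Wellman and Hu also prove that knowing the other agents' aggregate demand is enough to match or exceed the competitive payoff (their Theorem 4). They suggest several ways to reduce the bias: random restarts, exploration, richer classes of conjectures, and probabilistic beliefs. A natural strengthening of their theorem would say that some such method efficiently recovers part of the advantage of perfect knowledge.

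Gross substitutability is a promising setting for such a result. It makes the competitive equilibrium unique and tatonnement convergent, and it allows approximate equilibria to be computed efficiently from demand queries (Bei, Garg & Hoefer, 2015). We show that the strengthening nevertheless fails there. In the worst case, no efficient learner improves appreciably on price taking, even when the available improvement is nearly the largest possible.

### 1.2. A Study in Hidden Gains

We measure a bundle by its *gain*, the factor by which the competitive bundle must be scaled to be equally good. For a learner with the logarithmic utility of Wellman and Hu's experiments, in gross-substitutes markets with many goods, we find the following.

1. There are markets where gain $m^{1-\varepsilon}$ is available, but $T$ rounds of learning exceed gain $1+\varepsilon$ with probability at most $T\exp(-\varepsilon^2m/4000)$. The only unknown is the utility function of one very small trader (Theorem 1).
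2. In these markets the large gain is attained at a conjectural equilibrium with linear conjectures. The obstacle is therefore not the modeling language (Theorem 2).
3. With full knowledge of the market, it is NP-hard to tell whether the best gain is at least $m^{1-\varepsilon}$ or at most $1+\varepsilon$. This holds when all other agents have CES utility with any fixed exponent $0<\rho\le1$ (Theorem 3).
4. These bounds leave little room. The gain never exceeds $m$ (Lemma 1). For fixed $0<\delta<1$, learning the best gain within a factor $m^\delta$ takes $2^{\Theta(m)}$ rounds (Theorem 4). In the logarithmic limit $\rho=0$, $m$ queries reduce the problem to concave maximization (Theorem 5).

Theorems 1 and 3 are the main results. Both use the market built in Section 3.

## 2. The Value of a Perfect Conjecture

### 2.1. Substitutes Markets

The goods are $0,\dots,m-1$. Let $y(P)$ be the net supply, or negative excess demand, of all agents other than the learner at prices $P\gg0$.

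**Definition 1.** A *substitutes market* is a finite set of competitive consumers whose net supply $y$ is single-valued, continuous, homogeneous of degree zero, bounded above, and satisfies $P\cdot y(P)=0$, with two further properties:

- $y_j$ is strictly decreasing in $P_i$ for $i\ne j$;
- $\min_j y_j(P)\to-\infty$ as $P$ approaches a nonzero vector with a zero coordinate.

A demand function has *weak substitutability* if its $j$th coordinate is nondecreasing in every $P_i$ with $i\neq j$. Rescaling $P'$ so that $P'_j=P_j$ gives the basic comparison for a substitutes market:

$$j\in\arg\max_i P'_i/P_i\quad\Longrightarrow\quad y_j(P')\ge y_j(P).\tag{1}$$

The inequality is strict unless $P'$ and $P$ are proportional.

The learner has a nonzero endowment $e\ge0$ and utility $\sum_j\ln x_j$. At prices $P$ the market leaves it the bundle $x(P)=e+y(P)$, which is *attainable* if $x(P)\ge0$.

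A *bid* is a continuous function $z(P)$ that is homogeneous of degree zero, bounded below, and satisfies $P\cdot z(P)=0$. It *clears* at $P$ if $z(P)=y(P)$. A function with these properties whose largest coordinate diverges at the boundary has a positive zero (Mas-Colell, Whinston & Green, 1995, Proposition 17.C.1). Applied to $z-y$, this shows that every bid clears somewhere. If $z$ has weak substitutability, then (1) applies to $y-z$, so the clearing price is unique up to scale.

The competitive bid $z_j=P\cdot e/(mP_j)-e_j$ is of this kind. We choose units so that its clearing price and the learner's resulting bundle both equal $\mathbf 1$. Then $\sum_je_j=m$.

**Definition 2.** In these units, the *gain* of $x\ge0$ is $G(x)=(\prod_jx_j)^{1/m}$. The *value of a perfect conjecture*, $\Gamma$, is the largest gain of an attainable bundle.

The maximum exists because the normalized prices of attainable bundles form a compact set. Wellman and Hu's Theorem 4 says that $\Gamma\ge1$. The following estimate sets the scale for our constructions. For Cobb-Douglas markets, the bound $m$ is due to Polak (2016).

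**LEMMA 1** *In a substitutes market, every attainable $x=x(P)$ has $x_j\le m$ for all $j$, so $\Gamma\le m$. Moreover, $G(x)\le2(1+\log_2R)$, where $R=\max_jP_j/\min_jP_j$.*

**Proof:** For $t>0$, let $P'_j=\min(P_j,t)$. If $P_j\le t$, then (1) gives $x_j(P')\ge x_j(P)$. If $P_j>t$, comparison with $\mathbf 1$ gives $x_j(P')\ge1$. Hence

$$\sum_{j:P_j\le t}P_jx_j\le P'\cdot x(P')=P'\cdot e\le tm.$$

Taking $t=P_j$ gives $x_j\le m$. The same inequality bounds by $2m$ the total quantity of goods priced in $(t/2,t]$. At most $1+\log_2R$ such intervals cover all prices, and $G$ is at most the arithmetic mean. ∎

Gains polynomial in $m$ therefore require exponentially large price ratios, such as those below.

### 2.2. Learning Agents

**Definition 3.** A *learner* is any adaptive, possibly randomized procedure that in each round does one of the following:

- names a price vector $P$ and observes $y(P)$, together with any derivatives of $y$ that exist there;
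- submits a bid and observes a clearing price $P$.

It *reaches* the largest gain among the attainable bundles $x(P)$ at the prices so visited.

Experiments are free and computation is unlimited. A final answer counts as one round. If a bid has several clearing prices, the auctioneer may report any of them.

The strategic agent in Wellman and Hu's Section 6.2 orders fixed quantities, and the market may fail to clear. The appendix shows that, in our markets, bids can simulate such orders.

## 3. A Market with a Lock

Our construction has a chain of traders, each of whom sells one good to buy the next. At equal prices they consume almost all of each other's supply. If prices rise steeply along the chain, much of that supply is left for the learner. A *feeder*, who buys the first good, prevents this by supporting its price. The learner must impoverish the feeder, and a *lock* determines the cost of doing so.

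### 3.1. The Traders

Fix $0<\rho<1$ and let $s=\rho/(1-\rho)$. A consumer *likes* a set $A$ of goods if its utility is $(\sum_{j\in A}x_j^\rho)^{1/\rho}$. It spends the fraction $P_j^{-s}/\sum_{i\in A}P_i^{-s}$ of its wealth on $j\in A$, so its demand has weak substitutability.

Throughout Sections 3–5, $m$ is sufficiently large in terms of $\rho$ and $\varepsilon$. Choose $H$ with $(\ln m)^2\le H\le m$, and put

$$c=H^{-2},\qquad\eta=2^{-m^2}.$$

Good 0 is money, and we set $P_0=1$. Goods $1,\dots,n$ form the chain. The remaining goods form a set $L$ of lock goods, with $|L|\le m/10$. The learner owns $m$ units of money and nothing else. The other agents are as follows.

- *Chain trader* $k$ owns $ck$ units of good $k$ and likes only good $k+1$. Trader $n$ instead likes only money.
- The *lock traders* own only lock goods, at most $c$ units in all. One of them, the feeder, likes only good 1. The rest consume only lock goods and money, exhaust their budgets, and have continuous demands with weak substitutability.
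- For each $j\ne0$, a *dealer* owns $2b_j$ units of good $j$ and likes $\{0,j\}$.
- A *background trader* owns $\eta$ of every good and likes all goods.

The background trader supplies the strictness and boundary behavior in Definition 1, so this is a substitutes market.

Let $b_j$ be 1 minus the net supply of good $j$ by the chain and lock traders at $P=\mathbf1$. That net supply lies in $[-c,c]$, so $1/2\le b_j\le2$. Its sum over $j\neq0$ is the amount of money those traders buy, so $\sum_jb_j\le m-1$. Dealer $j$ supplies

$$b_j\varphi(P_j)\le4P_j^s,\qquad\text{where }\varphi(p)=\frac{2p^s}{1+p^s}.\tag{2}$$

Since $\varphi(1)=1$, we have $x(\mathbf1)=\mathbf1$. Thus $\mathbf 1$ is the competitive price, and the units agree with Definition 2.

Every attainable bundle has $x_0\le m$, by the budget constraint. It also has $x_j\le cn+5\le m/2$ for $j\ne0$, by the total endowments. Consequently, for $\xi\le1$,

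$$\text{if at least }N\text{ coordinates of }x\text{ are at most }\xi,\text{ then }G(x)^m\le m^m\xi^N.\tag{3}$$

Let $V_0$ be the feeder's wealth, and let $V_k=ckP_k$ be that of chain trader $k$. Together, the chain traders and the feeder have net supply $ck(1-V_{k-1}/V_k)$ of good $k$.

### 3.2. Closed and Open Locks

**LEMMA 2** *If $x(P)$ is attainable and $V_0\ge\exp(-H)$, then $G(x(P))\le1+o(1)$, uniformly as $m\to\infty$.*

**Proof:** We bound the dealers' supply and then the chain's. Write $\varphi_j=\varphi(P_j)$. The economy has $m+\eta$ units of money, so

$$\sum_jb_jP_j\varphi_j+V_n\le m+1.\tag{4}$$

For $\varphi=\varphi(p)$, we have $s\ln p=\ln\varphi-\ln(2-\varphi)\ge\ln\varphi+\varphi-1$. Both $\varphi\ln\varphi$ and $\varphi(\varphi-1)$ are at least $\varphi-1$. Using $p\ge1+\ln p$, we obtain

$$p\varphi\ge1+\kappa(\varphi-1),\qquad\kappa=1+2/s.\tag{5}$$

Put $\bar b=\sum_jb_j$. By (4) and (5), the dealers' total supply satisfies

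$$\sum_jb_j\varphi_j\le\bar b+(m+1-\bar b)/\kappa\le m+1.$$

Now suppose $V_k\le\exp(-H)$ for some $k\ge1$. Then $P_k\le H^2\exp(-H)$. By (2), the dealer and background trader together supply at most $c/m$ of good $k$. Since $x_k\ge0$, it follows that $V_{k-1}/V_k\le1+1/m$. Induction on $k$ therefore gives

$$V_k\ge\exp(-H)(1+1/m)^{-k}\ge\exp(-H-1)\qquad(0\le k\le n).$$

Summing by parts and using $V_n\le m+1$,

$$\sum_{k=1}^nck\Big(1-\frac{V_{k-1}}{V_k}\Big)\le c\sum_{k=1}^nk\ln\frac{V_k}{V_{k-1}}=c\sum_{k=0}^{n-1}\ln\frac{V_n}{V_k}\le\frac{2m}{H}.$$

The remaining supply totals at most $c+m\eta\le1$. Thus $\sum_{j\ne0}x_j\le m+2+2m/H$, and

$$G(x)^m\le m\Big(\frac{m+2+2m/H}{m-1}\Big)^{m-1}.$$

Since $H\to\infty$, the claim follows. ∎

For $S\subseteq L$, define the *opening prices* $P^S$ as follows. Goods in $S$ cost $4^{-m}$. Money and the other lock goods cost 1. Chain good $k$ costs $c\,2^{k-n}$.

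**LEMMA 3** *Let $2^{-m}\le\tau\le1$, and suppose the feeder owns only goods in $S$. Suppose that at $P^S$ the lock traders' net supply is at least $\tau/3$ for each good in $S$, and nonnegative for each other lock good. Then $x=x(P^S)$ is positive, $x_0\ge m/2$, and*

$$\ln G(x)\ge\frac nm\ln(cn)-\frac{|S|}m\ln\frac1\tau-3.$$

**Proof:** All prices lie in $[4^{-m},1]$. The background trader therefore demands at most $m\eta4^m\le2^{-m}/12$ of any good.

We have $V_0\le c\,4^{-m}\le V_1/2$, and $V_{k-1}\le V_k/2$ for $k\ge2$. Hence $x_k\ge ck/4$ along the chain. Goods in $S$ have $x_j\ge\tau/4$. The other lock goods have $x_j\ge1/4$, because their dealers supply $b_j$.

Of the money, the dealers buy at most $2(|L|+2c)$, chain trader $n$ buys $c^2n$, and all other competitors together buy at most 1. So $x_0\ge m/2$.

It follows that $\prod_jx_j\ge4^{-m}c^n\,n!\,\tau^{|S|}$. Now use $\ln n!\ge n\ln n-n$. ∎

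## 4. The Cost of Learning

### 4.1. An Exponential Lower Bound

**THEOREM 1** *Fix $\rho,\varepsilon\in(0,1)$. For all large $m$ there is a finite family of substitutes markets on $m$ goods, with a common endowment for the logarithmic learner, such that:*

1. *The markets have the same competitive equilibrium and differ only in the concave utility function of one consumer. The remaining $O(m)$ competitors have CES utilities with exponent $\rho$.*
2. *Every market in the family has $\Gamma\ge m^{1-\varepsilon}$.*
3. *There is a rule for selecting among multiple clearing prices under which any $T$-round learner, in a uniformly drawn market of the family, reaches gain above $1+\varepsilon$ with probability at most $T\exp(-\varepsilon^2m/4000)$.*

The selection rule is irrelevant to demand queries, fixed orders, and bids with weak substitutability, all of which have unique answers.

**Proof:** Let $q=\lceil20/\varepsilon\rceil$ and $\ell=\lfloor m/q^2\rfloor$. Put

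$$H=(\ln m)^2,\quad\tau=m^{-6q},\quad w=m^{-2q^2},\quad r=\ell q/4,\quad h=3\ell/2,$$

and define $\theta$ by $4(m\theta)^s=\tau$. The lock goods are $\ell$ *gates* and $\ell q$ *keys*, with the keys arranged in $\ell$ rows of $q$. Thus $|L|\le2m/q\le m/10$.

There are two lock traders. The feeder owns $w$ of each gate, and the *keeper* owns $\tau$ of each lock good. A *secret* $\sigma$ consists of one key from each row. Let $S$ be $\sigma$ together with all gates, so that $|S|=2\ell$.

For a bundle $x$ held by the keeper, write $a_j=\sqrt{\min(1,x_j/\tau)}$ and $a(A)=\sum_{j\in A}a_j$. In market $\sigma$, the keeper's utility is

$$x_0+2\theta\tau\min\big\{r,\ a(L\setminus S)+\min\{h,a(S)\}\big\}.$$

We compare these markets with a *blank* market, in which its utility is $x_0+2\theta\tau\min\{r,a(L)\}$. The two utilities adapt the hidden-set functions of Svitkina and Fleischer (2011) and Goemans et al. (2009).

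Lemma 4, in the appendix, shows that the keeper's demand is continuous and has weak substitutability. It retains $\tau a_j^2$ of good $j$, where $a$ uniquely solves

$$\max_{a\in[0,1]^L}\ \sum_{j\in L}(2\theta a_j-P_ja_j^2)\quad\text{s.t.}\quad a(L)\le r,\quad a(S)\le h.\tag{6}$$

In the blank market the last constraint is absent. There $a_j=\min(1,\lambda/P_j)$ for some $\lambda\le\theta$, with $\lambda=\theta$ whenever $a(L)<r$.

At $P=\mathbf1$, the blank solution has $a_j\le\theta$ and so satisfies the last constraint for every $\sigma$. All the markets therefore have the same dealers and the same competitive equilibrium. This proves part 1.

*Each secret opens the lock.* At $P^S$, problem (6) is symmetric in the goods of $S$. Its unique solution therefore has $a_j\le h/|S|=3/4$ on $S$. The keeper supplies at least $7\tau/16$ of each such good, and it is never a net buyer of a lock good. Lemma 3 gives

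$$\ln\Gamma\ge\Big(1-\frac2q-\frac{12}q-o(1)\Big)\ln m\ge(1-\varepsilon)\ln m.$$

This proves part 2.

*The blank market has $\Gamma\le1+\varepsilon$.* By Lemma 2, we need only consider attainable bundles with $V_0<\exp(-H)$. Every gate $g$ then has $P_g<\exp(-H)/w$. Since $w$ and $\theta$ are inverse polynomials in $m$, we have $P_g\le\theta$ and $4P_g^s\le w$.

Suppose $a(L)<r$. Then $\lambda=\theta$, and the keeper retains its whole endowment of each gate. The feeder, dealer, and background trader leave the learner at most $3w$ of each gate. By (3), $G^m\le m^m(3w)^\ell<1$.

Suppose instead that $a(L)=r$. Since $a_j\le\theta/P_j$, goods priced at least $m\theta$ contribute at most 1 to this sum. At least $r-1\ge m/(5q)$ lock goods are therefore priced below $m\theta$. By (2), the learner receives at most $\tau+w+\tau+\eta\le4\tau$ of each. Hence $G^m\le m^m(4\tau)^{m/(5q)}<1$.

*A fixed price rarely exposes the secret.* Fix $P$, and let $a$ be the blank solution there. For uniform $\sigma$, the quantity $a(\sigma)$ is a sum of $\ell$ independent variables in $[0,1]$, with mean at most $r/q=\ell/4$. Hoeffding's (1963) inequality gives

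$$\Pr[a(\sigma)\ge\ell/2]\le\exp(-\ell/8).\tag{7}$$

Outside this event, $a(S)<h$. By continuity, the blank solution satisfies this constraint throughout a neighborhood of $P$. Market $\sigma$ and the blank market have identical net supply on that neighborhood.

*Adaptivity does not help.* Fix a selection rule for the blank market. In market $\sigma$, let the auctioneer report the blank market's answer to a bid whenever that price also clears in $\sigma$.

Fix the learner's random choices and run it in the blank market. It visits $T$ prices, which do not depend on $\sigma$. By (7), with probability at least $1-T\exp(-\ell/8)$ the two markets agree near all of them. In that case, by induction on the round, the learner has the same run in market $\sigma$ and sees the same bundles. Its gain is then at most $1+\varepsilon$.

Finally, $q\le21/\varepsilon$ implies $\ell/8\ge\varepsilon^2m/4000$. Averaging over the learner's random choices proves part 3. ∎

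The bound allows the learner to know the family and the prior on it. It therefore covers a correctly specified Bayesian who explores optimally.

### 4.2. Linear Conjectures

Wellman and Hu's strategic agent conjectures that trading $z$ produces prices $\alpha_j+\beta_jz_j$, with $\beta_j\ge0$ and unrestricted intercepts. It maximizes utility subject to

$$\sum_j(\alpha_j+\beta_jz_j)z_j\le0,\tag{8}$$

and it revises the coefficients in proportion to its prediction errors. The outcome is a *price-ratified conjectural equilibrium* if its optimal trade clears the market at exactly the predicted prices.

**THEOREM 2** *Every market constructed in Theorem 1 has a price-ratified conjectural equilibrium in which the learner holds linear conjectures and obtains gain at least $m^{1-\varepsilon}$.*

**Proof:** Let $P=P^S$, $x=x(P)$, and $z=x-e$. For $j\neq0$ we have $z_j=x_j$ and $P_jx_j\le m/2\le x_0$. Set $\alpha_0=1$, $\beta_0=0$, and

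$$\beta_j=\frac{x_0-P_jx_j}{x_j^2}\ge0,\qquad\alpha_j=P_j-\beta_jx_j\qquad(j\neq 0).$$

The predicted prices at $z$ equal $P$, so (8) binds. Also $\alpha_j+2\beta_jz_j=x_0/x_j$ for every $j$. These are the first-order conditions with multiplier $1/x_0$. They suffice, because the objective is concave and (8) is a convex constraint. ∎

Started with these coefficients, their agent keeps the large gain forever. By Theorem 1, no scheme of restarts finds such coefficients with constant probability in subexponentially many rounds.

## 5. The Cost of Computing

We now give the agent every endowment and utility function. For linear utilities ($\rho=1$) demand is set-valued, and we call a bundle attainable if it results from some choice of optimal demands.

**THEOREM 3** *Fix $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. Consider economies with rational endowments and a logarithmic learner, in which every other agent has utility $(\sum_{j\in A}x_j^\rho)^{1/\rho}$ for its own set $A$. It is NP-hard to distinguish $\Gamma\ge m^{1-\varepsilon}$ from $\Gamma\le1+\varepsilon$, even when $\mathbf1$ is known to be the unique competitive price up to scale.*

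**Proof:** Let $q=\lceil20/\varepsilon\rceil$. For any constant $q$, it is NP-hard to distinguish set systems having a cover of at most $K$ sets from those in which every cover has more than $qK$ sets (Bellare et al., 1993). Let $\nu$ be the number of elements plus the number of sets. We may assume that $\nu$ is large, that $1\le K\le\nu$, and that every element belongs to some set. Put

$$m=\nu^q,\quad H=\nu^4,\quad B=m/\nu^2,\quad t=\Big\lceil\frac{2\nu^2}{qK}\Big\rceil,\quad\tau=m^{-t},\quad w=m^{-2\nu^3}.$$

Then $2\nu/q\le t\le3\nu^2/(qK)$ and $2^{-m}\le w\le\tau$. Also $\ln(1/w)=o(H)$.

Each element has $m/\nu^3$ gate goods. Each set has one key good and $B$ *follower* goods. Thus $|L|\le2m/\nu$. The lock traders are as follows.

- The feeder owns $w$ of each gate.
- For each gate of an element $u$, a trader owns $\tau$ of that gate. It likes the gate and the keys of the sets containing $u$.
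- For each follower, a trader owns $\tau$ of it and likes only the key of its set.
- For each key, a trader owns $2m\tau$ of it and likes only money.

They own at most $2m^2\tau\le c$ units in all. At $P=\mathbf1$ each consumer divides its wealth equally among the goods it likes, so the $b_j$ are rational. The economy can be written down in polynomial time. Assume first that $\rho<1$.

*A small cover opens the lock.* Given a cover of at most $K$ sets, let $S$ consist of their keys, their followers, and all gates. Then $|S|\le B+K(B+1)\le3KB$.

At $P^S$, each gate trader likes a key priced equally with its gate, so it supplies at least $\tau/2$. Each follower is supplied in amount $\tau$. Any lock trader who buys a key owns $\tau$ units of a good priced no higher than that key, so it buys at most $\tau$. There are fewer than $m$ such buyers, so each key has net supply at least $m\tau$.

Since $c=m^{-8/q}$ and $|S|t/m\le9/q$, Lemma 3 yields

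$$\ln\Gamma\ge\Big(1-\frac{17}q-o(1)\Big)\ln m\ge(1-\varepsilon)\ln m.$$

*Otherwise opening costs too much.* Suppose every cover has more than $qK$ sets. By Lemma 2, we need only consider attainable bundles with $V_0<\exp(-H)$. Every gate is then priced at most $\exp(-2H/3)$. Call a key *cheap* if its price is at most $\exp(-H/3)$.

Suppose some element belongs to no set with a cheap key. For each of its gates $g$, the gate trader supplies at most

$$\tau\sum_j(P_g/P_j)^s\le\nu\exp(-sH/3)\le w,$$

where the sum is over the keys it likes. The dealer also supplies at most $w$, so $x_g\le4w$. By (3),

$$G^m\le m^m(4w)^{m/\nu^3}\le(4/m)^m<1.$$

Otherwise the sets with cheap keys form a cover, so there are more than $qK$ of them. Let $i$ be a follower of a cheap key $j$. Its trader demands $\tau P_i/P_j$ units of $j$, and the economy contains at most 5. Hence $P_i\le5\exp(-H/3)/\tau$. By (2), the dealer supplies at most $\tau$ of good $i$, so $x_i\le3\tau$. Since $qKBt\ge2m$, we obtain

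$$G^m\le m^m(3\tau)^{qKB}\le(3/m)^m<1.$$

Thus $\Gamma\le1+\varepsilon$.

*Linear utilities.* For $\rho=1$, use the same economy. A dealer now has $\varphi=0$ below price 1, $\varphi\in[0,2]$ at price 1, and $\varphi=2$ above it. The inequality in (2) holds with $s=1$, and that in (5) holds with $\kappa=1$. A gate trader whose keys all cost more than its gate supplies nothing. The upper bounds therefore hold for every choice of optimal demands. The calculations at $\mathbf1$ and $P^S$ hold when ties are split equally.

It remains to check uniqueness. Competitive prices are positive because the background trader likes every good. Suppose they are not all equal, and let $C$ be the set of cheapest goods. A competitor who likes some good in $C$ spends all its wealth there. It buys at least as many units as it owns in total, and hence at least as many units of $C$ as at $\mathbf1$. For the background trader the inequality is strict. The other competitors buy none of $C$ at either price, and the learner demands at least one unit of each good in $C$. Demand for $C$ thus exceeds supply, a contradiction. ∎

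For $\rho<1$, the same gap applies to finding the best misreport of preferences. Any positive attainable $x(P)$ is the unique outcome of reporting Cobb-Douglas weights proportional to $P_jx_j(P)$.

## 6. What Can Be Learned

### 6.1. Random Restarts

**THEOREM 4** *Let $0<\delta<1$. There is a learner with logarithmic utility that, in every substitutes market, reaches gain at least $\Gamma/m^\delta$ with probability at least $1/2$ within $1+\lceil2\exp(2m/\delta)\rceil$ rounds. For fixed $\delta$, every learner with this guarantee needs $2^{\Omega(m)}$ rounds.*

**Proof:** The first bid is competitive, and it reveals the units of Definition 2. In each later round, draw independent exponential variables $\xi_j$ with mean $\lambda=(\delta/2)\ln m$. Put $d_j=\exp(-\xi_j)$ and bid

$$z(P)=\frac{P\cdot e}{P\cdot d}\,d-e.$$

The resulting bundle is $td$ for some $t>0$.

Let $x^*$ be an optimal attainable bundle. By Lemma 1, $x_j^*=m\exp(-v_j)$ with $v_j\ge0$. Since $\Gamma\ge1$, we have $\sum_jv_j\le m\ln m$. The event $\xi\ge v$ therefore has probability at least $\exp(-2m/\delta)$. By (1), some good satisfies $td_j\ge x_j^*$, so on this event $t\ge m$.

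Conditional on the event, the variables $\xi_j-v_j$ are again exponential with mean $\lambda$. By Markov's inequality, their sum is at most $2\lambda m$ with probability at least $1/2$. In that case $G(td)\ge\Gamma\exp(-2\lambda)=\Gamma/m^\delta$. All the trials fail with probability at most $\exp(-1)$.

For the lower bound, apply Theorem 1 with $\varepsilon=(1-\delta)/2$. ∎

### 6.2. Logarithmic Competitors

The last observation shows that Theorem 3 depends on $\rho$ being positive. It combines the linear structure of Cobb-Douglas markets (Eaves, 1985) with the familiar change to logarithmic prices (e.g., Jain, 2007).

**THEOREM 5** *Suppose every competitor $i$ has utility $\sum_j\omega^i_j\ln x_j$, with nonnegative weights summing to 1. Then $m$ demand queries determine $y$, and the logarithmic learner's problem is a concave maximization in the variables $\ln P_j$.*

**Proof:** We have

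$$y_j(P)=\sum_ie^i_j-\sum_k\Big(\sum_i\omega^i_je^i_k\Big)\frac{P_k}{P_j}.$$

Thus $P_jy_j(P)$ is linear in $P$, and its values at $m$ linearly independent prices determine it. Each ratio $P_k/P_j$ is convex in $\ln P$, so each $x_j(P)$ is concave in $\ln P$. Hence $\sum_j\ln x_j(P)$ is concave on the convex set of logarithmic prices where all $x_j(P)>0$. ∎

Wellman and Hu report qualitatively similar experiments with logarithmic agents and with CES agents having $\rho=1/2$ (their Note 8). As competitors of a logarithmic learner, these two families have very different worst cases.

## 7. Related Work

Conjectural equilibrium originates with Hahn (1977). Wellman and Hu (1998) and Sandholm and Ygge (1997) show that acting on an incorrect market model can be worse than price taking. More recently, Light and Wang (2026) show how the design of sellers' price experiments determines the conjectures on which they settle. These studies analyze particular models or learning rules, whereas Theorem 1 applies to every learner in Definition 3.

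The literature on *incentive ratios* asks how large the gain from manipulation can be. It is at most 2 in Fisher markets with gross substitutes (Chen et al., 2022). Polak (2016) proves the bound $m$ for Cobb-Douglas exchange economies under positivity assumptions. Our question is whether an available gain can be found. Roberts and Postlewaite (1976) justify price taking by conditions under which the gain vanishes in large economies. In our markets the gain is large but inaccessible. The idea that complexity can obstruct manipulation comes from voting (Bartholdi, Tovey & Trick, 1989).

The closest work on learning concerns a seller who observes purchases at posted prices. Roth, Ullman and Wu (2016) maximize profit efficiently against a quasilinear buyer with a homogeneous, strongly concave valuation. Ji, Mehta and Telgarsky (2017) prove a lower bound for separable valuations that is linear in the number of goods and in the inverse additive error. Theorem 1 concerns an exchange economy, and gives an exponential bound for a nearly maximal multiplicative gap.

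Revenue maximization for unit-demand buyers is also hard to approximate (Briest & Krysta, 2006; Chalermsook, Laekhanukit & Nanongkai, 2013). Those markets violate substitutability once money is counted as a good, since a buyer who pays a higher price keeps less money. Our constructions satisfy it for all goods.

The hidden set in Section 4, and the concentration argument that conceals it, come from submodular optimization (Goemans et al., 2009; Svitkina & Fleischer, 2011). Our contribution is to realize that device in consumer demand with substitutability, and to build a market that magnifies one small trader's behavior into the gap between $1+\varepsilon$ and $m^{1-\varepsilon}$.

## 8. Conclusion

Wellman and Hu guarantee a perfectly informed agent the competitive payoff. For a logarithmic agent in gross-substitutes markets with many goods, this is essentially all that efficient learning can guarantee, even with a promise that far more is available. Exploration, probabilistic beliefs, and richer conjectures cannot change this in the worst case. Unless P = NP, full information does not give an efficient way to recognize the large gains either.

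These results are asymptotic, and our markets have very unequal endowments. They do not predict the behavior of small or typical economies. The keeper in Theorem 1 is neither smooth nor CES, and we have not determined the best constant in the exponent. It would also be useful to know whether learning is exponentially hard in pure CES markets when prices are observed with noise.

## Appendix

### The Keeper's Optimization Problem

**LEMMA 4** *In every market of Section 4, including the blank market, the keeper's demand is given by the unique solution of (6). It is continuous and has weak substitutability. The blank solution has the form stated after (6).*

**Proof:** Treat the blank market as the case $S=\emptyset$. The keeper holds no chain goods and at most $\tau$ of each lock good. If it holds $\tau a_j^2$ of good $j$, its money is $\tau\sum_{j\in L}P_j(1-a_j^2)\ge0$.

If $a(S)>h$, reducing the holdings in $S$ saves money without reducing the other term of its utility. Once $a(S)\le h$, the same holds for reducing $a(L)$ to $r$. The optimum therefore satisfies both constraints. On the set they define, utility is a constant plus $\tau$ times the objective of (6). That objective is strictly concave on a fixed polytope, so its maximizer is unique and continuous in $P$.

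To compare prices, restore $P_0$, replacing $\theta$ by $\theta P_0$. Let $A_j(\lambda)=\min(1,\lambda/P_j)$ and

$$Q(\lambda)=\sum_{j\in L\setminus S}A_j(\lambda)+\min\Big\{h,\sum_{j\in S}A_j(\lambda)\Big\}.$$

Since $r<|L\setminus S|$, there is a unique $\bar\lambda$ with $Q(\bar\lambda)=r$. If $S\neq\emptyset$, then $h<|S|$, so there is a unique $\mu$ with $\sum_{j\in S}A_j(\mu)=h$. Otherwise put $\mu=\infty$. Set $\lambda=\min(\theta P_0,\bar\lambda)$ and

$$a_j=A_j(\lambda)\quad(j\notin S),\qquad a_j=A_j(\min(\lambda,\mu))\quad(j\in S).$$

This point satisfies the Kuhn-Tucker conditions, with multipliers $2(\theta P_0-\lambda)$ and $2(\lambda-\min(\lambda,\mu))$ on the two constraints. It is therefore the solution, and in the blank market it has the stated form.

Raising any price weakly raises $\mu$, $\bar\lambda$, and $\theta P_0$. It thus weakly raises the demand for every other lock good.

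It remains to consider money. Set $P_0=1$, and raise a lock price to obtain $P'$, with solution $a'$. Since $a(L)=\min(r,Q(\theta))$, we have $a'(L)\le a(L)$. Scaling $a$ down to total $a'(L)$ gives a feasible point. Comparing it with the optimum $a'$ shows that $\sum_jP'_j(a'_j)^2\le\sum_jP'_ja_j^2$. Hence

$$\sum_jP'_j\big(1-(a_j')^2\big)\ge\sum_jP'_j(1-a_j^2)\ge\sum_jP_j(1-a_j^2),$$

so the demand for money does not fall. ∎

### Fixed Orders

A *fixed order* names quantities $\zeta_j\ge0$ for $j\ne0$, to be paid for in money. Its answer is a price with $y_j(P)=\zeta_j$ for all $j\ne0$, or a report that none exists.

Such a price is unique once $P_0=1$. For two distinct candidates, either the largest or the smallest price ratio occurs at a good other than money, contradicting the strict form of (1).

For our finite family, choose $\Lambda$ larger than the cost of the order in every market where it clears. Consider the bid that buys

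$$\min\Big\{1,\ \Lambda P_0\Big/\sum_{j\ne0}P_j\zeta_j\Big\}\,\zeta$$

and pays in money. For $\zeta=0$, take the zero bid.

Suppose the order clears at $P$ and the bid clears at $P'$, with $P_0=P'_0=1$. Then $y_j(P')\le y_j(P)$ for all $j\ne0$, so (1) forces $P'\le P$. The spending cap is therefore slack at $P'$, and $P'=P$ by uniqueness. If the order does not clear, every clearing price of the bid scales the order down, which the learner can see. One bid thus answers the order, and Theorem 1 covers learners who use fixed orders.

## References

Bartholdi, J.J., Tovey, C.A. & Trick, M.A. (1989). The computational difficulty of manipulating an election. *Social Choice and Welfare*, 6, 227–241.

Bei, X., Garg, J. & Hoefer, M. (2015). Ascending-price algorithms for unknown markets. arXiv:1507.04925.

Bellare, M., Goldwasser, S., Lund, C. & Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. *ACM Symposium on Theory of Computing*.

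Briest, P. & Krysta, P. (2006). Buying cheap is expensive: Hardness of non-parametric multi-product pricing. ECCC Report TR06-068.

Chalermsook, P., Laekhanukit, B. & Nanongkai, D. (2013). Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *IEEE Symposium on Foundations of Computer Science*.

Chen, N., Deng, X., Tang, B., Zhang, H. & Zhang, J. (2022). Incentive ratio: A game theoretical analysis of market equilibria. *Information and Computation*, 285.

Eaves, B.C. (1985). Finite solution of pure trade markets with Cobb-Douglas utilities. In A.S. Manne (Ed.), *Economic Equilibrium: Model Formulation and Solution* (pp. 226–239). Springer.

Goemans, M.X., Harvey, N.J.A., Iwata, S. & Mirrokni, V. (2009). Approximating submodular functions everywhere. *ACM-SIAM Symposium on Discrete Algorithms*.

Hahn, F.H. (1977). Exercises in conjectural equilibrium analysis. *Scandinavian Journal of Economics*, 79, 210–226.

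Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Jain, K. (2007). A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. *SIAM Journal on Computing*, 37, 303–318.

Ji, Z., Mehta, R. & Telgarsky, M. (2017). Social welfare and profit maximization from revealed preferences. arXiv:1711.02211.

Light, B. & Wang, W. (2026). Conjectural variations in competitive dynamic pricing: A learning foundation via experimentation design and feedback structure. arXiv:2602.12888.

Mas-Colell, A., Whinston, M.D. & Green, J.R. (1995). *Microeconomic Theory*. Oxford University Press.

Polak, I. (2016). The incentive ratio in exchange economies. arXiv:1609.02423.

Roberts, D.J. & Postlewaite, A. (1976). The incentives for price-taking behavior in large exchange economies. *Econometrica*, 44, 115–127.

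Roth, A., Ullman, J. & Wu, Z.S. (2016). Watch and learn: Optimizing from revealed preferences feedback. *ACM Symposium on Theory of Computing*.

Sandholm, T. & Ygge, F. (1997). On the gains and losses of speculation in equilibrium markets. *International Joint Conference on Artificial Intelligence* (pp. 632–638).

Svitkina, Z. & Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 1715–1737.

Wellman, M.P. & Hu, J. (1998). Conjectural equilibrium in multiagent learning. *Machine Learning*, 33, 179–200.
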